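\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle #1|}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\E}{\mathbf{E}}

\floatstyle{boxed}
\restylefloat{figure}

\title{Efficient mixed state tomography needs no Schur transform}
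\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pelecanos, Spilecki, Tang, and Wright showed that a $d$-dimensional state of rank $r$ can be learned to fidelity $1-\eps$, with probability $1-\delta$, from $n = O((rd+\log(1/\delta))/\eps)$ copies and with $\poly(n)$ gates. Their algorithm randomly purifies the copies and then learns the purification. The first step rests on an efficient Schur transform, and the second on efficient unitary designs of high order.

We give a short proof of the full theorem that uses neither. We purify one copy at a time: attach a maximally mixed register, test whether the copies handled so far are symmetric, and, if the test fails, replace that register and try again. A partial trace shows that this loop ends quickly, and symmetry forces its output to be exactly a random purification. The purification is then learned using random phases and Hadamard gates. No irreducible representation appears in the circuit or in its analysis.
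\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{mixed state tomography}, one receives $n$ copies of an unknown density matrix $\rho\in\C^{d\times d}$ and must describe a state close to it. Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} gave the first algorithm for this problem that is both gate-efficient and sample-optimal in every parameter. Their idea is to turn $\rho^{\otimes n}$ into $n$ copies of one random purification of $\rho$, by the channel of Tang, Wright, and Zhandry~\cite{TWZ25}, and then to solve a pure state problem.

The reduction takes only a few lines, but the subroutines behind it are substantial. In particular, the purification channel is built from Schur transforms, and \cite[Section 1.3]{PSTW25} asks for a more elementary implementation. We show that the loop in Figure~\ref{fig:purify} is one. There, $\Pi_k$ projects onto the symmetric subspace of the $k$ pairs $\reg A_1\reg B_1,\dots,\reg A_k\reg B_k$.

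\begin{figure}[H]
The registers $\reg A_1,\dots,\reg A_n$ each hold a copy of $\rho$, which has rank at most $r$. Set $R=2r$.
\begin{enumerate}
  \item Add $R$-dimensional registers $\reg B_1,\dots,\reg B_n$, each in the state $I/R$.
  \item For $k=1,\dots,n$, carry out \emph{stage $k$} by repeating the following \emph{round} until it accepts.
  \begin{enumerate}
    \item Discard the contents of $\reg B_k$ and reset it to $I/R$.
    \item Measure $\{\Pi_k, I-\Pi_k\}$, and accept on outcome $\Pi_k$.
  \end{enumerate}
  \item Output all of the registers.
\end{enumerate}
\caption{The purification loop.}
\label{fig:purify}
\end{figure}

Fix any purification $\ket{\rho_0}\in\C^d\otimes\C^R$ of $\rho$. A \emph{random purification} is $\ket{\bm\rho}=(I\otimes\bm U)\ket{\rho_0}$, where $\bm U\in U(R)$ is Haar random.

\begin{theorem}[Purification by repeated testing]\label{thm:purify}
The loop in Figure~\ref{fig:purify} halts with probability $1$, and its output state is exactly $\E\ketbra{\bm\rho}^{\otimes n}$. Cutting the loop off gives a circuit of $\poly(n,\log d,\log(1/\delta))$ gates whose output is within trace distance $\delta$ of this state.\footnote{As in~\cite{PSTW25}, registers are encoded in qubits, and time is the number of one- and two-qubit gates, classical computation included. Compiling into a fixed universal gate set costs only a polylogarithmic factor, by the Solovay--Kitaev theorem.}
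\end{theorem}

One might expect a failed test to ruin the copies, since it does disturb them. However, no step of the loop changes the expectation of a permutation-invariant observable on $\reg A_1\cdots\reg A_n$, and no step prefers a basis of $\C^R$. We will see that only one state on the symmetric subspace is compatible with these two constraints. So we never have to compute the intermediate states. We only have to show that the loop ends.

\subsection{Mixed state tomography from elementary parts}

The second ingredient is a pure state learner. Its guarantee is that of~\cite[Theorem 1.2]{PSTW25}, but we obtain it without unitary designs.

\begin{theorem}[Learning a pure state]\label{thm:pure}
Let $\eps,\delta\in(0,1)$. From $n=O((D+\log(1/\delta))/\eps)$ copies of $\ket\psi\in\C^D$, measured one at a time, one can compute in $\poly(n)$ time a unit vector $\ket{\bm v}$ such that $\Pr[\abs{\braket{\bm v}{\psi}}^2\ge 1-\eps]\ge 1-\delta$.
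\end{theorem}

The reduction of~\cite{PSTW25} now yields their main theorem.

\begin{theorem}[{Learning a mixed state; \cite[Theorem 1.3]{PSTW25}}]\label{thm:main}
Let $\eps,\delta\in(0,1)$, and let $\rho\in\C^{d\times d}$ have rank at most $r$. From
\[
  n=O\Big(\frac{rd+\log(1/\delta)}{\eps}\Big)
\]
copies of $\rho$, one can compute in worst-case $\poly(n)$ time a density matrix $\widehat{\bm\rho}$ such that $\Pr[\mathrm F(\rho,\widehat{\bm\rho})\ge 1-\eps]\ge 1-\delta$.
\end{theorem}

\begin{proof}
Run the circuit of Theorem~\ref{thm:purify} with error $\delta/2$. Pass its output to the algorithm of Theorem~\ref{thm:pure}, with $D=2rd$ and failure probability $\delta/2$, and return $\widehat{\bm\rho}=\tr_{\reg B}\ketbra{\bm v}$. Suppose first that the purification step is exact. For each value of $\ket{\bm\rho}$, partial trace cannot decrease fidelity, and so
\[
  \mathrm F(\rho,\widehat{\bm\rho})\ge\abs{\braket{\bm v}{\bm\rho}}^2\ge 1-\eps
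\]
except with probability $\delta/2$. The error in the purification step adds at most $\delta/2$ to this probability. Finally, $d$ and $\log(1/\delta)$ are $O(n)$, so the running time is $\poly(n)$.
\end{proof}

The sample complexity is optimal, by~\cite{Yue23,SSW25} together with the cost of estimating the bias of a coin. Earlier upper bounds~\cite{HHJ+16,OW16} relied on the representation theory of the unitary group.

Parts of the proof in~\cite{PSTW25} have been simplified since it appeared. Girardi, Mele, and Lami~\cite{GML25} found a closed formula for the purification channel with a short proof (see also~\cite{WW25}), and Lowe and Tan~\cite{LT26} derived the optimal sample complexity by a basis-free argument. To get $\poly(n)$ time one also needs a circuit for the channel. The circuits we know of~\cite{TWZ25,GMZ+25,YNU+25} use the Schur transform or the Fourier transform over $S_n$, so the construction of these transforms becomes part of the proof. West, Visnevskyi, Grinko, and Larocca~\cite{WVGL26} reach efficient tomography by another route, implementing Keyl's measurement through weak Schur sampling and Lie-theoretic filters.

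Here, one argument gives both the existence of the channel and its circuit. Beyond linear algebra, it needs only the textbook fact that an operator commuting with every $U^{\otimes n}$ is a combination of permutations (Fact~\ref{fact:commutant}). The pure state step needs only the inequalities of Hoeffding and Bernstein and the size of a net.

Several of the ideas come from earlier work. Resetting a subsystem until a test passes is the \emph{state restoration} procedure of Farhi, Gosset, Hassidim, Lutomirski, Nagaj, and Shor~\cite{FGH+10}, who use it to recover a pure state for which a test is supplied. Symmetrizing one register at a time with controlled swaps goes back to Barenco et al.~\cite{BBD+97}. The closest recent algorithms are those of Brahmachari, Jakab, Pfister, and Marvian~\cite{BJPM26} and Bene Watts et al.~\cite{BBC+26}, which use swap tests and antisymmetrization for Schur sampling and purity amplification. Lemma~\ref{lem:unique} is a version of the principle that a purifying register does not help with unitarily invariant tests~\cite{SW22,CWZ24}. In the pure state step, the estimator and the net argument follow Guta, Kahn, Kueng, and Tropp~\cite{GKKT20}, and the measurement is a quantum form of the coded diffraction patterns of Cand\`es, Li, and Soltanolkotabi~\cite{CLS15}. Our main contribution is the observation that resetting and testing performs random purification, exactly and in polynomial time.

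\subsection{Discussion}

\paragraph{The purifying dimension.}
Taking $R=2r$ in place of $R=r$ shortens the proof and costs a constant factor in samples. The loop also works with $R=r$, which gives an estimate of rank at most $r$; see Remark~\ref{rem:tight}.

\paragraph{Unbiased estimators.}
The work~\cite{PSTW25} also constructs unbiased estimators, which we do not revisit. The best of them adapts the purifying dimension to the outcome of weak Schur sampling. Can a similar loop find this dimension as it runs?

\subsection{Organization}
Section~\ref{sec:prelims} fixes notation and records standard facts. Section~\ref{sec:channel} proves Theorem~\ref{thm:purify}, and Section~\ref{sec:pure} proves Theorem~\ref{thm:pure}.

\section{Preliminaries}\label{sec:prelims}

Random variables are set in bold and registers in sans serif. The fidelity is $\mathrm F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$, and the trace distance is $\frac12\norm{\rho-\sigma}_1$. Identity tensor factors are usually left implicit.

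\subsection{The symmetric subspace}

Let $\reg A=\reg A_1\cdots\reg A_n$ consist of $d$-dimensional registers and $\reg B=\reg B_1\cdots\reg B_n$ of $R$-dimensional ones. For $\pi\in S_n$, the unitaries $P_{\reg A}(\pi)$ and $P_{\reg B}(\pi)$ permute the respective registers, and $P_{\reg{AB}}(\pi)=P_{\reg A}(\pi)P_{\reg B}(\pi)$ permutes the pairs. The projector $\Pi_k$ is the average of $P_{\reg{AB}}(\pi)$ over $\pi\in S_k$, and $\Pi_0=I$.

Write $(j,k)$ for the transposition of $j$ and $k$, with $(k,k)$ the identity. Each element of $S_k$ factors uniquely as $(j,k)\sigma$ with $j\le k$ and $\sigma\in S_{k-1}$. Hence
\begin{equation}\label{eq:recurrence}
  \Pi_k=\frac1k\sum_{j=1}^k P_{\reg{AB}}((j,k))\cdot\Pi_{k-1}.
\end{equation}
The partial trace of $P_{\reg B}((j,k))$ over $\reg B_k$ is $I$ when $j<k$ and $R\cdot I$ when $j=k$. Since $\Pi_{k-1}$ does not act on $\reg B_k$, this gives
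\begin{equation}\label{eq:trace}
  \tr_{\reg B_k}(\Pi_k)=\frac{R+X_k}{k}\cdot\Pi_{k-1},
  \qquad\text{where } X_k=\sum_{j<k}P_{\reg A}((j,k)).
\end{equation}
The Hermitian operator $X_k$ is known as a Jucys--Murphy element. We will also use the commutant form of Schur--Weyl duality.

\begin{fact}[{\cite[Theorem 7.15]{Wat18}}]\label{fact:commutant}
An operator on $\reg B$ that commutes with $U^{\otimes n}$ for all $U\in U(R)$ is a linear combination of the $P_{\reg B}(\pi)$.
\end{fact}

\subsection{Concentration}

The following can be found in~\cite[Sections 2.2, 2.8, and 4.2]{Ver18}.

\begin{fact}\label{fact:prob}\leavevmode
\begin{enumerate}
  \item[(a)] \emph{(Hoeffding.)} If $\bm x_j\in[-a_j,a_j]$ are independent with mean zero, then $\Pr[\abs{\sum_j\bm x_j}\ge s]\le 2\exp(-s^2/(2\sum_j a_j^2))$ for all $s\ge0$.
  \item[(b)] \emph{(Bernstein.)} There is an absolute constant $c>0$ with the following property. If $\bm y_1,\dots,\bm y_n\ge0$ are i.i.d.\ and $\Pr[\bm y_1\ge t]\le 3e^{-t/16}$ for all $t\geq 0$, then $\Pr[\abs{\frac1n\sum_j\bm y_j-\E\bm y_1}\ge q]\le 2e^{-cnq^2}$ for all $0<q\le 1$.
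  \item[(c)] \emph{(Nets.)} There is a set of at most $9^{2D}$ unit vectors in $\C^D$ that comes within Euclidean distance $1/4$ of every unit vector.
\end{enumerate}
\end{fact}

\section{The random purification channel}\label{sec:channel}

We show that the loop in Figure~\ref{fig:purify} ends quickly, then identify its output, and finally give its circuit.

\subsection{Every round is likely to accept}

By~\eqref{eq:trace}, we need a lower bound on $X_k$. The same equation supplies one.

\begin{lemma}\label{lem:jm}
On $(\C^r)^{\otimes k}$, every eigenvalue of $X_k$ is greater than $-r$.
\end{lemma}

\begin{proof}
For this proof only, take $d=R=r$. Let $W_k=\tr_{\reg B_1\cdots\reg B_k}(\Pi_k)$, an operator on $\reg A_1\cdots\reg A_k$, and let $W_0=1$. If $\ket\Phi\in\C^r\otimes\C^r$ is maximally entangled, then $\Pi_k\succeq\ketbra\Phi^{\otimes k}$, so $W_k\succeq(I/r)^{\otimes k}\succ0$. Tracing the remaining $\reg B$ registers out of~\eqref{eq:trace} gives
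\[
  k\,W_k=(r+X_k)\,(W_{k-1}\otimes I).
\]
Thus $r+X_k=k\,W_k\,(W_{k-1}\otimes I)^{-1}$ is a product of two positive definite matrices, and such a product has positive eigenvalues.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Conditioned on any earlier outcomes, a round of stage $k$ starts in the range of $\Pi_{k-1}$ and accepts with probability at least $1/(2k)$.
\end{lemma}

\begin{proof}
Stage $k$ begins in the range of $\Pi_{k-1}$. It stays there, because $\Pi_{k-1}$ commutes with $\Pi_k$ and does not act on $\reg B_k$. Next, let $V$ be an $r$-dimensional subspace containing the support of $\rho$. The register $\reg A$ always stays in $V^{\otimes n}$, because the projector onto this space commutes with every $\Pi_j$ and does not act on $\reg B$.

After the reset, the state is $\eta\otimes(I/R)_{\reg B_k}$ for some state $\eta$ with both of these support properties. By~\eqref{eq:trace}, and by Lemma~\ref{lem:jm} applied to $V\cong\C^r$, the round accepts with probability
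\begin{equation}\label{eq:accept}
  \frac{\tr(\eta\cdot\tr_{\reg B_k}(\Pi_k))}{R}
  =\frac{R+\tr(\eta X_k)}{Rk}
  \ge\frac{R-r}{Rk}=\frac1{2k}.\qedhere
\end{equation}
\end{proof}

\subsection{Symmetry determines the output}

Call an operator $O$ on $\reg A$ \emph{permutation-invariant} if it commutes with every $P_{\reg A}(\pi)$.

\begin{lemma}[Uniqueness]\label{lem:unique}
The state $\E\ketbra{\bm\rho}^{\otimes n}$ is the only state $\tau$ on $\reg{AB}$ such that
\begin{enumerate}
  \item[(i)] $\tau=\Pi_n\tau\Pi_n$;
  \item[(ii)] $\tau$ commutes with $(U^{\otimes n})_{\reg B}$ for all $U\in U(R)$;
  \item[(iii)] $\tr(O\tau)=\tr(O\rho^{\otimes n})$ for every permutation-invariant $O$ on $\reg A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $n$-th tensor power of any purification satisfies (i) and (iii), and the Haar average also satisfies (ii).

Now let $\Delta$ be the difference of two states satisfying (i)--(iii). Expand $\Delta$ in a basis of operators on $\reg A$. By (ii), Fact~\ref{fact:commutant} applies to each coefficient, so $\Delta=\sum_\pi M_\pi\otimes P_{\reg B}(\pi)$ for some operators $M_\pi$ on $\reg A$. Since $P_{\reg{AB}}(\pi)\Pi_n=\Pi_n$, we have $P_{\reg B}(\pi)\Pi_n=P_{\reg A}(\pi)^{-1}\Pi_n$. So (i) gives
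\[
  \Delta=\Pi_n M\Pi_n,\qquad\text{where } M=\sum_\pi M_\pi P_{\reg A}(\pi)^{-1}\text{ acts only on }\reg A.
\]
Conjugating $M$ by $P_{\reg A}(\pi)$ is the same as conjugating it by $P_{\reg{AB}}(\pi)$, which leaves $\Pi_nM\Pi_n$ unchanged. After averaging over $\pi$, we may therefore assume that $M$ is permutation-invariant. Then (i) and (iii) give
\[
  \tr(\Delta^2)=\tr(\Pi_nM\Pi_n\Delta)=\tr(M\Delta)=0.
\]
As $\Delta$ is Hermitian, it is zero.
\end{proof}

\subsection{The circuit}

\begin{proof}[Proof of Theorem~\ref{thm:purify}]
By Lemma~\ref{lem:progress}, the loop halts with probability $1$. Let $\tau$ be its output, averaged over the measurement outcomes. We check the conditions of Lemma~\ref{lem:unique}.

Condition (i) holds because the last round accepts. Condition (ii) holds for the initial state and is preserved by every reset and every measurement outcome. For (iii), let $O$ be permutation-invariant. A reset does not change the state of $\reg A$. Moreover, $O$ commutes with $\Pi_k$, so for any state $\omega$,
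\[
  \tr(O\,\Pi_k\omega\Pi_k)+\tr\big(O\,(I-\Pi_k)\omega(I-\Pi_k)\big)=\tr(O\omega).
\]
Hence the average state after $t$ rounds, with finished runs left untouched, gives $O$ the expectation $\tr(O\rho^{\otimes n})$. This state tends to $\tau$ as $t\to\infty$, which proves (iii). Thus $\tau=\E\ketbra{\bm\rho}^{\otimes n}$.

To implement the measurement in stage $k$, add a control register in the state $\ket+=k^{-1/2}\sum_{j=1}^k\ket j$, and let
\[
  \Gamma=\sum_{j=1}^k\ketbra j\otimes P_{\reg{AB}}((j,k)).
\]
Apply $\Gamma$, measure $\{\ketbra+,\,I-\ketbra+\}$ on the control, and apply $\Gamma=\Gamma^{-1}$ again. By Lemma~\ref{lem:progress}, we need only consider inputs $\ket\phi$ in the range of $\Pi_{k-1}$. For these, \eqref{eq:recurrence} gives
\[
  \Gamma\,(\ketbra+\otimes I)\,\Gamma\,(\ket+\otimes\ket\phi)=\Gamma\,(\ket+\otimes\Pi_k\ket\phi)=\ket+\otimes\Pi_k\ket\phi.
\]
By subtraction, the other outcome leaves $\ket+\otimes(I-\Pi_k)\ket\phi$. So this circuit performs the measurement exactly. The unitary $\Gamma$ consists of $k-1$ controlled swaps of pairs. A uniform superposition over $\ell$ labels takes $\poly(\log\ell)$ gates to prepare, and measuring one with $\ell=R$ performs the reset. A round therefore costs $\poly(n,\log d)$ gates.

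Finally, stop early if some stage has not accepted after $L=\lceil 2n\ln(n/\delta)\rceil$ rounds. By Lemma~\ref{lem:progress}, this happens with probability at most $n(1-\frac1{2n})^L\le\delta$, so it changes the output by at most $\delta$ in trace distance. The resulting circuit has at most $nL$ rounds.
\end{proof}

\begin{remark}[The case $R=r$]\label{rem:tight}
This remark is not needed for Theorem~\ref{thm:main}. The eigenvalues of $X_k$ are known to be integers~\cite{Juc74}, so Lemma~\ref{lem:jm} improves to $X_k\succeq 1-r$. With $R=r$, the probability in~\eqref{eq:accept} is then at least $1/(rk)$. The rest of the proof goes through with $L=\lceil rn\ln(n/\delta)\rceil$, and the loop reproduces the action of the channel of~\cite{TWZ25} on $\rho^{\otimes n}$.
\end{remark}

\section{Pure state tomography with unentangled measurements}\label{sec:pure}

Let $\ket\psi\in\C^D$ be stored in $m=O(\log(2D))$ qubits. Throughout, $x$ ranges over the $D$ strings in $\{0,1\}^m$ that label the basis of $\C^D$. Since we can afford $\poly(D)$ gates per copy, we can give each label its own independent randomness. This is what makes designs unnecessary.

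\begin{figure}[H]
\begin{enumerate}
  \item Do the following separately for each of the $n$ copies of $\ket\psi$.
  \begin{enumerate}
    \item For every $x$, draw $\bm\theta_x\in\{0,1,2,3\}$ and $\bm f_x\in\{0,1\}$ uniformly and independently.
    \item Append a qubit and apply $\ket x\ket0\mapsto\ii^{\bm\theta_x}\ket x\ket{\bm f_x}$.
    \item Apply a Hadamard gate to each of the first $m$ qubits. Measure all qubits to get $\bm y\in\{0,1\}^m$ and $\bm b\in\{0,1\}$.
    \item Record the unnormalized vector $\ket{\bm z}\in\C^D$ with entries $\bm z_x=\sqrt2\,(-1)^{x\cdot\bm y}\,\ii^{-\bm\theta_x}\,1[\bm f_x=\bm b]$.
  \end{enumerate}
  \item Let $\bm S$ be the average of the $n$ matrices $\ketbra{\bm z}$.
  \item Output a unit vector $\ket{\bm v}$ with $\bra{\bm v}\bm S\ket{\bm v}\ge\lambda_{\max}(\bm S)-\eps/2$.
\end{enumerate}
\caption{The pure state learner.}
\label{fig:pure}
\end{figure}

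\begin{lemma}[One copy]\label{lem:one-copy}
We have $\E\ketbra{\bm z}=I+\ketbra\psi$. In addition, $\Pr[\abs{\braket{u}{\bm z}}^2\ge t]\le 3e^{-t/16}$ for every unit vector $\ket u$ and every $t\ge0$.
\end{lemma}

\begin{proof}
Let $\ket{\bm g}\in\C^D$ have independent entries, each equal to $0$ with probability $1/2$ and otherwise uniform in $\{\pm\sqrt2,\pm\sqrt2\,\ii\}$. For each fixed pair $(y,b)$, the vector defined in Step 1(d) is distributed as $\ket{\bm g}$ over the choice of $\bm\theta$ and $\bm f$. Given $\bm\theta$ and $\bm f$, the amplitude of the outcome $(y,b)$ is $2^{-(m+1)/2}$ times the inner product of that vector with $\ket\psi$. Summing over the $2^{m+1}$ outcomes shows that, for any function $h$,
\begin{equation}\label{eq:tilt}
  \E h(\bm z)=\E\big[h(\bm g)\,\abs{\braket{\bm g}{\psi}}^2\big].
\end{equation}
The entries satisfy $\E\bm g_x=\E\bm g_x^2=0$, $\E\abs{\bm g_x}^2=1$, and $\E\abs{\bm g_x}^4=2$. By independence,
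\[
  \E[\bm g_w\overline{\bm g_x}\,\bm g_{w'}\overline{\bm g_{x'}}]=1[w=x,\ w'=x']+1[w=x',\ w'=x].
\]
Substituting into~\eqref{eq:tilt} gives $\E[\bm z_w\overline{\bm z_x}]=1[w=x]+\psi_w\overline{\psi_x}$, which is the first claim. In particular, $\E\abs{\braket{\bm g}{\psi}}^4=\E\abs{\braket{\bm z}{\psi}}^2=2$.

The real and imaginary parts of $\braket{u}{\bm g}$ are each sums of independent mean-zero terms bounded by $\sqrt2\abs{u_x}$. Applying Fact~\ref{fact:prob}(a) to both, with $s=\sqrt{t/2}$, gives $\Pr[\abs{\braket{u}{\bm g}}^2\ge t]\le 4e^{-t/8}$. By~\eqref{eq:tilt} and Cauchy--Schwarz,
\[
  \Pr[\abs{\braket{u}{\bm z}}^2\ge t]\le\sqrt{4e^{-t/8}\cdot 2}\le 3e^{-t/16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Run the algorithm in Figure~\ref{fig:pure}, and let $\bm H=\bm S-I-\ketbra\psi$. For a fixed unit vector $\ket u$, Lemma~\ref{lem:one-copy} and Fact~\ref{fact:prob}(b) give
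\[
  \Pr\big[\abs{\bra u\bm H\ket u}\ge\sqrt\eps/8\big]\le 2e^{-cn\eps/64}.
\]
Take the net from Fact~\ref{fact:prob}(c). Some $\ket u$ in it is within $1/4$ of an eigenvector of $\bm H$ whose eigenvalue has the largest modulus, and then $\abs{\bra u\bm H\ket u}\ge(1-2\cdot\frac14)\norm{\bm H}_\infty$. A union bound therefore gives
\[
  \Pr\big[\norm{\bm H}_\infty\ge\sqrt\eps/4\big]\le 9^{2D}\cdot 2e^{-cn\eps/64},
\]
which is at most $\delta$ for a suitable $n=O((D+\log(1/\delta))/\eps)$.

Suppose that $\norm{\bm H}_\infty\le\sqrt\eps/4$. Let $\bm s=\sqrt{1-\abs{\braket{\bm v}{\psi}}^2}$, so that $\norm{\ketbra{\bm v}-\ketbra\psi}_1=2\bm s$. By the choice of $\ket{\bm v}$,
\[
  -\frac\eps2\le\bra{\bm v}\bm S\ket{\bm v}-\bra\psi\bm S\ket\psi
  =-\bm s^2+\tr\big(\bm H\,(\ketbra{\bm v}-\ketbra\psi)\big)
  \le-\bm s^2+\frac{\bm s\sqrt\eps}{2}.
\]
Since $\bm s\sqrt\eps/2\le(\bm s^2+\eps)/4$, we conclude that $\bm s^2\le\eps$.

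It remains to bound the running time. Step 1(b) needs one controlled operation for each label $x$, so a copy costs $\poly(D)$ gates. The entries of $n\bm S$ are Gaussian integers of modulus at most $2n$, so Step 3 is a standard eigenvector computation taking $\poly(D,n,1/\eps)$ time. The total is $\poly(n)$.
\end{proof}

\end{document}
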